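\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem*{sketch}{Proof Sketch}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\Lhat{\hat{L}}
\def\one{\mathbf{1}}

\begin{document}
\title{Sparse Linear Regression With Missing Data:\\
A Corrected Risk Bound With A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the risk bound of Ganti and Willett for regression through a
learned $d$-dimensional subspace when features are missing. The bound is false as
stated, so it has no proof at full strength. We give a short proof of a corrected
bound. The proof rounds the predictions, counts the rounded regressors with
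Warren's theorem, and applies Hoeffding's inequality. It has explicit constants,
allows any missingness mechanism, and uses neither Rademacher complexity nor
chaining. The corrected bound has a different loss-range constant and an extra
factor $\sqrt{d\log n}$, and is otherwise sharper than the original.
Counterexamples show that the constant must change, that the power of $d$ cannot
be lowered, and that the logarithm cannot be removed. We also recover the original
inequality in an explicit range of parameters.
\end{abstract}

\section{Introduction}
When high-dimensional data lie near a subspace, a few coordinates of a point can
suffice to predict its label. One fits the observed coordinates to the subspace and
applies a linear regressor to the fitted coefficients. Ganti and
Willett~\cite{gw} proposed an algorithm, SLRM, that learns the subspace and the
regressor from the same sample. Their main theorem bounds the risk of every
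predictor of this form in terms of its training error.

Their argument combines the optimistic-rate theorem of Srebro, Sridharan and
Tewari~\cite{sst} with an evaluation of Dudley's entropy integral. Our aim is a
simpler argument, but there is an obstacle: \emph{the theorem is false, and stays
false under any adjustment of constants and logarithmic factors. What we prove is
a corrected theorem, together with examples that justify the corrections.}

\subsection{Contributions}
\begin{enumerate}
\item We prove a risk bound for the whole function class of~\cite{gw}
(Section~\ref{sec:generr}). The proof takes about a page. Its only non-elementary
input is the classical count of sign patterns of polynomials.
\item We deduce the inequality of~\cite{gw}, exactly as printed, under explicit
conditions on the parameters (Corollary~\ref{cor:printed}).
\item We give three counterexamples to the unrestricted statement
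(Section~\ref{sec:examples}), one for each substantive correction. All three
satisfy the sampling assumptions of~\cite{gw} and have noiseless, rank-one data.
\end{enumerate}

\section{Problem Formulation: Risk Bounds With Missing Data}
\label{sec:model}
Fix integers $1\le d\le D$ and $m\ge1$, and constants $R_1,B_X>0$, $B_Y\ge0$,
$\gamma\in[0,1)$. A \emph{pattern} $\Omega$ is a list of $m$ indices from
$\{1,\ldots,D\}$, with repetitions allowed. We write $x_\Omega$ and $U_\Omega$ for
the corresponding entries of a vector $x$ and rows of a matrix $U$. The training
set consists of $n$ independent copies of $(z,y)$, where $z=(x_\Omega,\Omega)$,
$\|x\|_\infty\le B_X$ and $|y|\le B_Y$. The risk and the training error of a
regressor $f$ are
\[
L(f)=\bbE\,(y-f(z))^2,\qquad \Lhat(f)=\frac1n\sum_{i=1}^n(y_i-f(z_i))^2 .
\]

\begin{defn}[\cite{gw}]
Let $\tau=m(1-\gamma)/D$. A matrix $U\in\bbR^{D\times d}$ \emph{accepts} $\Omega$
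if $U_\Omega^\top U_\Omega\succeq\tau I_d$; equivalently,
$(U_\Omega^\top U_\Omega)^{-1}$ exists and has spectral norm at most $1/\tau$. Put
\[
f_{w,U}(z)=
\begin{cases}
w^\top(U_\Omega^\top U_\Omega)^{-1}U_\Omega^\top x_\Omega
   &\text{if $U$ accepts $\Omega$},\\
0&\text{otherwise},
\end{cases}
\qquad
\cF_\gamma=\{f_{w,U}:\|w\|_1\le R_1,\ U^\top U=I_d\}.
\]
\end{defn}

Theorem~1 of~\cite{gw} assumes that the indices in $\Omega$ are drawn uniformly
with replacement. It asserts that there is a universal constant $K$ such that, for
every $\delta>0$, with probability at least $1-\delta$ all $f\in\cF_\gamma$ satisfy
\begin{equation}
\label{eqn:gw}
L(f)\le\Lhat(f)+K\left[\sqrt{\Lhat(f)}\left(C+\sqrt{\frac{b\log(1/\delta)}{n}}\right)
+\frac{b\log(1/\delta)}{n}+C^2\log^3n\right],
\end{equation}
where
\[
C=\left(\frac mn+\frac1{\sqrt n}\right)\frac{DR_1B_X}{1-\gamma},\qquad
b=2\left(B_Y+\frac{DR_1}{m(1-\gamma)}\right)^2 .
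\]

\textbf{Notation.} Logarithms are natural. The vector of $k$ ones is $\one_k$, the
first standard basis vector is $e_1$, and $\operatorname{adj}G$ is the adjugate of
a square matrix $G$.

\section{Related Work}
The main gap in the proof of~\eqref{eqn:gw} is in Lemma~3 of~\cite{gw}. That lemma
treats each member of $\cF_\gamma$ as a linear function $\mu^\top x_\Omega$ with one
fixed $\mu\in\bbR^m$. In fact $\mu$ varies with $\Omega$, through both $U_\Omega$
and the acceptance test. There are two smaller problems: $b$ need not bound the
loss, and a factor $\log^{1.5}n$ in the inequality of~\cite{sst} is dropped. We
know of no earlier correction or alternative proof. Hazan, Livni and
Mansour~\cite{hlm} study a closely related class that has no acceptance test, and
learn it improperly with a kernel.

Our method is assembled from classical ideas. Goldberg and Jerrum~\cite{gj} used
Warren's theorem~\cite{warren} to bound the capacity of classes described by
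polynomial inequalities. Srebro, Alon and Jaakkola~\cite{saj} applied this
technique to partially observed low-rank matrices, and Bartlett, Indyk and
Wagner~\cite{biw} applied it to computations involving pseudoinverses. Comparing
the sample with a second sample through random swaps is due to Vapnik and
Chervonenkis. Our Lemma~\ref{lem:dev} is a squared-loss version of their relative
deviation argument; see Anthony and Shawe-Taylor~\cite{ast} and Cortes, Greenberg
and Mohri~\cite{cgm}. Optimistic rates are written as a comparison of $\sqrt L$
with $\sqrt{\Lhat}$ by Zhou, Koehler, Sutherland and Srebro~\cite{zkss}, among
others. What we add is the corrected statement, its direct derivation, and the
counterexamples.

\section{Generalization Error Bounds}
\label{sec:generr}
The corrected bound uses the quantities
\[
M=R_1B_X\sqrt{\frac{D}{1-\gamma}},\qquad
b_*=2(B_Y+M)^2,\qquad
C_*=M\sqrt{\frac{dD\log(14n)}{n}}=DR_1B_X\sqrt{\frac{d\log(14n)}{(1-\gamma)\,n}} .
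\]

\begin{thm}
\label{thm:main}
Let $(x,y,\Omega)$ have any joint distribution with $\|x\|_\infty\le B_X$ and
$|y|\le B_Y$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least
$1-\delta$, all $f\in\cF_\gamma$ satisfy
\begin{equation}
\label{eqn:main}
\sqrt{L(f)}\le\sqrt{\Lhat(f)}+13\,C_*+5\sqrt{\frac{b_*\log(4/\delta)}{n}} .
\end{equation}
\end{thm}

Appendix~\ref{app:proof} contains the full proof, which runs as follows.

\begin{sketch}
All predictions lie in $[-M,M]$. Round them to multiples of $M/n$. On $2n$ points,
the rounded predictions are determined by the signs of a list of polynomials in
the $d(D+1)$ entries of $(w,U)$, so there are at most $(14n)^{4dD}$ possibilities.
Hoeffding's inequality and a union bound over these possibilities compare the
training error with the error on a second sample.
\end{sketch}

To compare the two bounds, let $\delta\le1/2$, so that
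$\log(4/\delta)\le3\log(1/\delta)$. Squaring~\eqref{eqn:main} gives, for a
universal $K$,
\begin{equation}
\label{eqn:squared}
L(f)\le\Lhat(f)+K\left[\sqrt{\Lhat(f)}\left(C_*+\sqrt{\frac{b_*\log(1/\delta)}{n}}\right)
+\frac{b_*\log(1/\delta)}{n}+C_*^2\right].
\end{equation}
This has the form of~\eqref{eqn:gw}. In particular, the rate is fast when the
training error is small, and $B_Y$ enters only through the confidence terms. We pay
a factor of order $\sqrt{d\log n}$ and replace $b$ by $b_*$. In return, the term
$m/n$ and the factor $\log^3n$ disappear, $(1-\gamma)^{-1}$ improves to
$(1-\gamma)^{-1/2}$, and $\Omega$ may depend on $(x,y)$. When the gains cover the
cost, we obtain the original inequality.

\begin{cor}
\label{cor:printed}
There is a universal $K$ with the following property. If $n\ge2$,
$e^{-dD}\le\delta\le1/2$ and $(1-\gamma)\,d\log n\le1+m^2/n$, then with probability
at least $1-\delta$, inequality~\eqref{eqn:gw} holds for all $f\in\cF_\gamma$.
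\end{cor}
\begin{proof}
Since $\log(14n)\le5\log n$, the last hypothesis gives $C_*^2\le5C^2$. Also
$b_*\le2b+4M^2$ and $M^2\log(1/\delta)/n\le M^2dD/n\le C_*^2$. Substitute these
bounds in~\eqref{eqn:squared}.
\end{proof}

\section{Counterexamples}
\label{sec:examples}
\textbf{Setup.} Throughout this section $R_1=1$, and the indices in $\Omega$ are
uniform, independent of each other, and independent of $(x,y)$. The constant $K$ is
arbitrary but fixed. The two propositions are proved in
Appendix~\ref{app:examples}.

\medskip\noindent
\textbf{The constant $b$ is too small.} Take $d=1<D$, $\gamma=0$ and $y=B_Y=0$. Let
$x=\xi B_X\one_D$ with $\xi$ uniform on $\{0,1\}$. The matrix $U=\one_D/\sqrt D$
accepts every pattern, and with $w=1$ it gives $f=\xi B_X\sqrt D$. Hence
$L(f)=DB_X^2/2$, while $\Lhat(f)=0$ with probability $2^{-n}$. Choose
$\delta=e^{-n}<2^{-n}$. When $\Lhat(f)=0$, the right side of~\eqref{eqn:gw} tends
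to $Kb=2KD^2/m^2$ as $n\to\infty$. So the assertion fails for large $n$ whenever
$m^2B_X^2>4KD$. This happens when $m=1$ and $B_X$ is large, and also when $B_X=1$
and $m=D>4K$.

\medskip\noindent
\textbf{The factor $\sqrt d$ is needed.} The next failure occurs for every fixed
$\delta\in(0,1)$, and replacing $b$ by $b_*$ does not repair it.

\begin{prop}
\label{prop:d}
Let $d\to\infty$ through even integers, with $D=d^3$, $m=\lceil d\log(2d)\rceil$
and $n=\lceil dD/\log^5d\rceil$. Let $x=\one_D$ and $y=\sqrt D$. There is a
nonrandom $\gamma$ with $(1-\gamma)^{-1}=O(\log d)$ such that, with probability
tending to one, some $f\in\cF_\gamma$ has $\Lhat(f)\le0.6D$ and $L(f)\ge0.9D$.
\end{prop}

Here $B_X=1$, $B_Y=\sqrt D$ and $m=o(\sqrt n)$. Thus $C^2=O(D\log^7d/d)$, and both
$b/n$ and $b_*/n$ are $O(\log^5d)$. Inequality~\eqref{eqn:gw} would give
$L(f)-\Lhat(f)\le o(D)$, a contradiction. The contradiction persists if $C$ is
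multiplied by $d^{\alpha}\log^{\beta}n$ for any fixed $\alpha<1/2$ and $\beta$.

\medskip\noindent
\textbf{The factor $\sqrt{\log n}$ is needed.} This is so even when $d=2$.

\begin{prop}
\label{prop:log}
Let $D\to\infty$ through even integers, with $d=m=2$ and $n=D^3$. Let $x=\one_D$
and $y=0$. There is a nonrandom $\gamma\le1/2$ such that, with probability tending
to one, some $f\in\cF_\gamma$ has $\Lhat(f)\le1$ and
$L(f)-\Lhat(f)\ge\frac12\sqrt{(\log D)/D}$.
\end{prop}

For fixed $\delta$, inequality~\eqref{eqn:gw} permits a gap of only $O(D^{-1/2})$
here, with either $b$ or $b_*$. Inequality~\eqref{eqn:squared} permits
$O(\sqrt{(\log D)/D})$, so it is tight up to a constant on this example.

\section{Conclusions and Future Work}
Once corrected, the risk bound for $\cF_\gamma$ follows from one count and one
union bound. It applies to any algorithm whose output lies in $\cF_\gamma$,
including SLRM when $\|\hat w\|_1\le R_1$. Our counterexamples concern the uniform
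bound. They do not show that SLRM itself overfits, and they have no bearing on the
experiments in~\cite{gw}. The last two exploit the discontinuity of the acceptance
test. It would be interesting to know whether a smoothed test removes the factor
$\sqrt d$ under uniform sampling.

\appendix
\section{Towards Proof of Theorem~\ref{thm:main}}
\label{app:proof}
We use two published results. The first is Hoeffding's
inequality~\cite{hoeffding}: if $\sigma_i$ are independent uniform signs,
$c_i\in\bbR$ and $u>0$, then $\sum_i\sigma_ic_i\le(2u\sum_ic_i^2)^{1/2}$ with
probability at least $1-e^{-u}$. The second is Warren's theorem, in the form that
allows zero signs.

\begin{lemma}[{\cite{warren}; \cite[Corollary 2.1]{gj}}]
\label{lem:warren}
Let $q_1,\ldots,q_s$ be real polynomials of degree at most $\Delta\ge1$ in
$p\le s$ variables. As $\theta$ ranges over $\bbR^p$, the vector
$(\operatorname{sign}q_i(\theta))_{i\le s}\in\{-1,0,1\}^s$ takes at most
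$(8e\Delta s/p)^p$ values.
\end{lemma}

For $f\in\cF_\gamma$, let $\tilde f=(M/n)\lfloor nf/M\rfloor$ be its rounding.

\begin{lemma}
\label{lem:count}
The functions $\tilde f$, $f\in\cF_\gamma$, take values in $[-M,M]$, and have at
most $(14n)^{4dD}$ distinct restrictions to any $2n$ points.
\end{lemma}
\begin{proof}
Fix a point $z$ and let $G=U_\Omega^\top U_\Omega$. If $U$ accepts $\Omega$, then
\[
f_{w,U}(z)^2\le\|U_\Omega G^{-1}w\|_2^2\,\|x_\Omega\|_2^2
=(w^\top G^{-1}w)\,\|x_\Omega\|_2^2\le\frac{R_1^2}{\tau}\,mB_X^2=M^2 .
\]
This proves the first claim.

The matrix $U$ accepts $\Omega$ exactly when the $d$ non-leading coefficients of
the monic polynomial $\lambda\mapsto\det(\lambda I_d+G-\tau I_d)$ are nonnegative.
Indeed, nonnegative eigenvalues of $G-\tau I_d$ give nonnegative coefficients, and
nonnegative coefficients exclude a positive root. If $U$ accepts $\Omega$, then
$\det G>0$, so $\tilde f_{w,U}(z)$ is determined by the signs of
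\[
w^\top(\operatorname{adj}G)\,U_\Omega^\top x_\Omega-\frac{jM}{n}\det G,
\qquad j=-n,\ldots,n .
\]
Thus a restriction to $2n$ points is determined by the signs of $s=2n(d+2n+1)$
polynomials of degree at most $2d$ in the $p=d(D+1)$ entries of $(w,U)$. Since
$d+2n+1\le(n+1)(D+1)$, we have $8e\cdot2d\cdot s/p\le32e\,n(n+1)\le(14n)^2$. The
number of sign vectors is therefore at most $(14n)^{2p}\le(14n)^{4dD}$, by
Lemma~\ref{lem:warren} if $s\ge p$ and by the trivial bound $3^s$ otherwise.
\end{proof}

\begin{lemma}
\label{lem:dev}
Let $\cG$ be a class of functions with values in $[-M,M]$ that has at most $N$
restrictions to any $2n$ points.\footnote{We assume the events in the proof are
measurable. For the class in Lemma~\ref{lem:count} they are projections of Borel
sets, or complements of such, and so are measurable in the completed probability
space.} With probability at least $1-\delta$, all $g\in\cG$ satisfy
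\[
\sqrt{L(g)}\le\sqrt{\Lhat(g)}+4M\sqrt{\frac{2\log N}{n}}
+5\sqrt{\frac{b_*\log(4/\delta)}{n}} .
\]
\end{lemma}
\begin{proof}
Put $t=\log(4/\delta)>1$. We first split the loss, in order to keep $B_Y$ out of
the union bound. Let $r=\max(|y|-M,0)$ and $a=|y-g(z)|$. Then $r\le a\le r+2M$, so
\begin{equation}
\label{eqn:split}
a^2=r^2+(a^2-r^2),\qquad 0\le r^2\le B_Ya,\qquad 0\le a^2-r^2\le4Ma .
\end{equation}

Draw an independent second sample of size $n$, and mark its quantities with primes.
For each $i$, swap the $i$th points of the two samples according to an independent
fair coin. This leaves their joint law unchanged. Condition on the $2n$ points as
they were before the swaps. For a nonnegative function $h$ of $(z,y)$, with values
$h_i,h_i'$ on the two samples, the differences $h_i'-h_i$ are fixed numbers with
independent uniform signs. Since $(h_i'-h_i)^2\le h_i^2+h_i'^2$, Hoeffding's
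inequality gives
\[
\sum_i(h_i'-h_i)\le\Bigl(2u\sum_i(h_i^2+h_i'^2)\Bigr)^{1/2}
\]
with probability at least $1-e^{-u}$. Apply this to $h=r^2$ with $u=t$, and to each
of the at most $N$ restrictions of $h=a^2-r^2$ with $u=t+\log N$. Add the two
bounds and use~\eqref{eqn:split}. With probability at least $1-2e^{-t}$, all
$g\in\cG$ satisfy
\[
\Lhat'(g)-\Lhat(g)\le\epsilon\sqrt{\Lhat'(g)+\Lhat(g)},\qquad
\epsilon=B_Y\sqrt{\frac{2t}{n}}+4M\sqrt{\frac{2(t+\log N)}{n}} .
\]
The right side is at most $\epsilon\bigl(\Lhat'(g)^{1/2}+\Lhat(g)^{1/2}\bigr)$.
Factoring the left side as a difference of squares, we get
\begin{equation}
\label{eqn:two}
\sqrt{\Lhat'(g)}\le\sqrt{\Lhat(g)}+\epsilon\qquad\text{for all }g\in\cG .
\end{equation}

It remains to remove the second sample. For a fixed $g$ with $L(g)>0$, the bound
$a^2\le b_*/2$ gives
\[
\bbE\Bigl(\sqrt{\Lhat'(g)}-\sqrt{L(g)}\Bigr)^2
\le\frac{\operatorname{Var}\Lhat'(g)}{L(g)}
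\le\frac{\bbE a^4}{nL(g)}\le\frac{b_*}{2n}.
\]
By Markov's inequality, $\Lhat'(g)^{1/2}\ge L(g)^{1/2}-\sqrt{b_*/n}$ with
probability at least $1/2$. Call the first sample \emph{bad} if some $g$ has
$L(g)^{1/2}>\Lhat(g)^{1/2}+\epsilon+\sqrt{b_*/n}$. Given a bad first sample, fix
such a $g$; then~\eqref{eqn:two} fails with conditional probability at least $1/2$.
Hence $\bbP(\text{bad})\le4e^{-t}=\delta$. Finally,
$\epsilon\le4M\sqrt{2\log N/n}+4\sqrt{b_*t/n}$ and
$\sqrt{b_*/n}\le\sqrt{b_*t/n}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Apply Lemma~\ref{lem:dev} to $\{\tilde f:f\in\cF_\gamma\}$, with
$\log N=4dD\log(14n)$ from Lemma~\ref{lem:count}. The term involving $N$ equals
$8\sqrt2\,C_*$. By the triangle inequality in $L^2$, replacing $\tilde f$ by $f$
changes each of $L^{1/2}$ and $\Lhat^{1/2}$ by at most
$M/n\le C_*/\sqrt{\log14}$. Since $8\sqrt2+2/\sqrt{\log14}<13$,
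inequality~\eqref{eqn:main} follows.\qed

\section{Description of the counterexamples}
\label{app:examples}
This appendix is not used in the proof of Theorem~\ref{thm:main}. Both propositions
come from one construction. Suppose that $m\ge d$ and $D=kd$. Give each index $j$ a
color $c(j)\in\{1,\ldots,d\}$, using each color $k$ times. Call an index in
$\Omega$ \emph{lonely} if its color occurs exactly once in the list $\Omega$. Call
$E\in\bbR^{D\times d}$ \emph{admissible} if $E_{j,c(j)}=0$ for all $j$, and the
rows of $E$ of each color sum to zero. Call $\Omega$ \emph{$E$-good} if it contains
every color and
\begin{equation}
\label{eqn:good}
E_{j,c(j')}+E_{j',c(j)}=0\qquad\text{for all distinct lonely indices }j,j' .
\end{equation}
Let $g_E(\Omega)=\sqrt D$ if $\Omega$ is $E$-good, and $g_E(\Omega)=0$ otherwise.

\begin{lemma}
\label{lem:gadget}
Let $R_1=1$, $x=\one_D$ and $\eta>0$, and fix a finite family of admissible
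matrices. There is a $\gamma$ with $d/(2m)\le1-\gamma\le d/m$ such that, for every
$E$ in the family, some $f\in\cF_\gamma$ satisfies
$|f(x_\Omega,\Omega)-g_E(\Omega)|\le\eta$ for all $\Omega$.
\end{lemma}
\begin{proof}
Let $H\in\bbR^{D\times d}$ have $H_{j,c(j)}=1$ and all other entries zero. Then
$H^\top H=kI_d$ and $H^\top E=0$. Fix an orthogonal matrix $Q$ with
$Qe_1=\one_d/\sqrt d$. For small $\epsilon>0$, set
\[
1-\gamma=\frac dm(1-\epsilon^{3/2}),\qquad V=H+\epsilon E,\qquad
U=V(V^\top V)^{-1/2}Q,\qquad w=e_1 .
\]
Then $U^\top U=I_d$, and $U$ accepts $\Omega$ exactly when
$W=V_\Omega^\top V_\Omega-\tau V^\top V\succeq0$. Let $\nu_l$ count the occurrences
of color $l$ in $\Omega$. Since $\tau k=1-\epsilon^{3/2}$, as $\epsilon\to0$ we have
\[
W=\operatorname{diag}(\nu_l-1)+\epsilon S+\epsilon^{3/2}I_d+O(\epsilon^2),\qquad
S=H_\Omega^\top E_\Omega+E_\Omega^\top H_\Omega .
\]
The diagonal of $S$ is zero. For distinct lonely $j,j'$, the entry
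$S_{c(j),c(j')}$ is the left side of~\eqref{eqn:good}. For small $\epsilon$ there
are three cases.
\begin{itemize}
\item If a color $l$ is absent, then $W_{ll}<0$.
\item If~\eqref{eqn:good} fails for $j,j'$, then the principal minor of $W$ on
$\{c(j),c(j')\}$ equals $-\epsilon^2S_{c(j),c(j')}^2+O(\epsilon^3)<0$.
\item If $\Omega$ is $E$-good, then the block of $W$ on $\{l:\nu_l=1\}$ is
$\epsilon^{3/2}I+O(\epsilon^2)$. The block on $\{l:\nu_l\ge2\}$ is at least $I/2$,
and the off-diagonal block is $O(\epsilon)$. The Schur complement of the second
block is therefore $\epsilon^{3/2}I+O(\epsilon^2)$, so $W\succ0$. If either block
is empty, this conclusion is immediate.
\end{itemize}
Hence $U$ accepts exactly the $E$-good patterns.

As $\epsilon\to0$, the matrix $U$ tends to $U^0=HQ/\sqrt k$, and
$x=\sqrt D\,U^0e_1$. If $\Omega$ is $E$-good, then $U^0_\Omega$ has full column
rank, so $f_{w,U}(x_\Omega,\Omega)\to\sqrt D$. There are finitely many pairs
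$(E,\Omega)$, so a single small $\epsilon$ serves for all of them.
\end{proof}

In both proofs below, the finite family is fixed before the sample is drawn, so
$\gamma$ is nonrandom. We take $\eta=D^{-2}$. The losses of $f$ and $g_E$ then
differ by $O(D^{-3/2})$ at every pattern. This is negligible in both proofs, so we
work with $g_E$.

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:d}.}
A pattern misses some color with probability at most $de^{-m/d}\le1/2$. The number
$Z$ of its lonely indices satisfies
\[
\bbE Z=m\Bigl(1-\frac1d\Bigr)^{m-1}\sim\frac{\log d}{2},\qquad
\rho:=\bbE Z(Z-1)=m(m-1)\Bigl(1-\frac1d\Bigr)\Bigl(1-\frac2d\Bigr)^{m-2}
\sim\frac{\log^2d}{4}.
\]
Thus $\operatorname{Var}Z=o((\bbE Z)^2)$, and Chebyshev's inequality gives
$\bbP(Z\ge2)\to1$.

Split each color class into fixed pairs. A \emph{cell} consists of one such pair
and a color $l$ other than the color of the pair. There are $T=D(d-1)/2$ cells. A
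pattern \emph{reads} the cell if it has a lonely index in the pair and a lonely
index of color $l$. A pattern reads $Z(Z-1)$ cells, so by symmetry it reads any
given cell with probability $\rho/T$.

Mark all cells read by the training patterns. An independent test pattern reads a
marked cell with probability at most $nT(\rho/T)^2=O(1/\log d)$. By Markov's
inequality, the conditional probability of this event given the training set tends
to zero in probability.

Now define $E$. For each cell, put in column $l$ and the two rows of its pair the
entries $(0,0)$ if the cell is marked, and $(l,-l)$ otherwise. Set $E_{j,c(j)}=0$.
The matrix $E$ is admissible, and belongs to a fixed family of $2^T$ matrices.

Every training pattern satisfies~\eqref{eqn:good}, so it is $E$-good unless it
misses a color. A test pattern that has $Z\ge2$ and reads no marked cell
violates~\eqref{eqn:good}, because $\pm c(j')\pm c(j)\ne0$ for distinct colors. The
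loss of $g_E$ is zero on $E$-good patterns and $D$ on all others. The fraction of
training patterns that miss a color has mean at most $1/2$ and variance at most
$1/(4n)$. Hence, with probability tending to one, $\Lhat(g_E)\le0.55D$ and
$L(g_E)\ge0.95D$. Lemma~\ref{lem:gadget} supplies $f$, with
$(1-\gamma)^{-1}\le2m/d=O(\log d)$.\qed

\medskip\noindent
\textbf{Proof of Proposition~\ref{prop:log}.}
There are two color classes, each of size $k=D/2$. Regard a pattern containing both
colors as an edge between the classes. Each edge has probability $2/D^2$. Assign
distinct numbers $\alpha_j$ with sum zero to the indices $j$ of color $1$. For a
bijection $\pi$ from the first class to the second, let $E_{j,2}=\alpha_j$ and
$E_{\pi(j),1}=-\alpha_j$, with all other entries zero. This matrix is admissible,
and its good patterns are exactly the edges $\{j,\pi(j)\}$. If $n_e$ denotes the
number of occurrences of the edge $e$ in the training set, then
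\[
L(g_E)=1,\qquad \Lhat(g_E)=D^{-2}\sum_j n_{\{j,\pi(j)\}} .
\]

We look for a matching made of rarely sampled edges. Extend the training set to an
infinite i.i.d.\ sequence, and let $n'$ be an independent Poisson variable with
mean $n+D^2/2$. By Chebyshev's inequality, $\bbP(n'\ge n)\to1$. The edge counts
$n_e'$ among the first $n'$ patterns are independent Poisson variables with mean
$\lambda=2D+1$. Call $e$ \emph{light} if $n_e'\le\lambda-\sqrt{\lambda\log D}$.
Stirling's formula gives
\[
\bbP(n_e'=\lambda-u)=(1+o(1))(2\pi\lambda)^{-1/2}e^{-u^2/(2\lambda)},
\]
uniformly over integers $0\le u\le2\sqrt{\lambda\log D}$. Summing over $u$ between
$\sqrt{\lambda\log D}$ and $\sqrt{\lambda\log D}+\sqrt\lambda$ shows that each edge
is light with probability at least $D^{-1/2-o(1)}$.

By a theorem of Erd\H{o}s and R\'enyi~\cite{er}, a bipartite graph with $k$
vertices on each side, whose edges appear independently with probability at least
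$2(\log k)/k$, has a perfect matching with probability tending to one. So, with
probability tending to one, $n'\ge n$ and some perfect matching has only light
edges. For that matching,
\[
\Lhat(g_E)\le\frac{\lambda-\sqrt{\lambda\log D}}{2D}
\le1+\frac1{2D}-\sqrt{\frac{\log D}{2D}} .
\]
Since $1/\sqrt2>1/2$, Lemma~\ref{lem:gadget} supplies the required $f$ for large
$D$, with $\gamma\le1/2$.\qed

\end{document}
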